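# Rank-Based Profile Descent for Hyperparameter Selection over All Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel methods for sparse optimization tune the penalty weights of a convex model whose loss is fixed in advance to suit the noise. The noise law is rarely known, and a wrong loss can cost a polynomial factor in accuracy. This paper treats the loss itself as a hyperparameter. Given $m$ training samples and $\eta m$ validation samples, our algorithm comes within a factor $1+\eta$ of the best prediction error over all permutation-invariant convex losses and all penalty weights, even when these are chosen with knowledge of the true signal. The bound is non-asymptotic. Its remainder is of parametric order up to logarithms, and it disappears for the Lasso with enough strong coefficients. The design is Gaussian with arbitrary unknown covariance. The noise law and the signal are arbitrary, the penalties are general convex functions, and no smoothness or lower-level singleton assumption is made. For the elastic net the running time is polynomial.

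**Index Terms.** Bilevel programming; Hyperparameter selection; Loss selection; Oracle inequality; Lower-level singleton.

## I. Introduction

Sparse optimization recovers a structured vector $x^t\in\mathbb R^n$ from $m$ noisy measurements $b=Ax^t+\varepsilon$. The usual tool is a convex model with solution set
$$
\mathcal V(\mathcal Q,\lambda):=\arg\min_{x\in\mathbb X}\Big\{\mathcal Q(b-Ax)+\sum_{i=1}^r\lambda_i\mathcal R_i(x)\Big\},\tag{1}
$$
where $\mathcal Q$ is a loss, the $\mathcal R_i$ are penalties, and $\lambda\in\mathbb R^r_+$. Bilevel methods choose $\lambda$ by minimizing a validation error over the solutions of (1) [1]–[3].

Xiao, Liu, Li and Ding [1] study this problem without assuming that the lower level is smooth or has a unique solution. They use the $\ell_1$, $\ell_2$ and $\ell_\infty$ losses for Laplace, Gaussian and uniform noise, respectively, so the noise type must be known. This choice can matter more than that of $\lambda$. Under uniform noise in fixed dimension, the $\ell_\infty$ loss gives error of order $1/m$, whereas least squares gives $1/\sqrt m$ [4].

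Let $\Sigma$ be the covariance of a row of $A$, and put $\mathcal F(x):=\|\Sigma^{1/2}(x-x^t)\|_2$. The square of $\mathcal F$ is the excess test error. The selection problem one would really like to solve is
$$
\inf_{\mathcal Q,\ \lambda,\ x}\ \mathcal F(x)\qquad\text{s.t.}\quad x\in\mathcal V(\mathcal Q,\lambda)\ \text{is nondegenerate}.\tag{2}
$$
Here $\mathcal Q$ ranges over all convex functions $\mathbb R^m\to\mathbb R$ that are invariant under permutations of the samples. A solution is *degenerate* if it minimizes the total penalty over $\mathbb X$ and its residual also minimizes $\mathcal Q$ over $\mathbb R^m$. Such solutions must be excluded, since $\mathcal Q\equiv0$ and $\lambda=0$ make every point a solution. Problem (2) has an unobservable objective and an infinite-dimensional hyperparameter, and it may exploit any non-uniqueness in (1).

Earlier work covers parts of this problem.

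- For a known noise law and $n$ proportional to $m$, optimal losses were studied without a penalty [5] and with a ridge penalty [6]. The asymptotic error of a fixed model is computed in [7]. Limits of symmetric convex penalties under the squared loss are given in [8].
- Data-driven tuning is justified in [9] for the Lasso, and in [10] for collections of smooth losses and strongly convex penalties.
- The exponent of an $\ell_q$ loss is selected in [12] and [13]. These are rate results for unpenalized regression with classes of symmetric noise.
- The closest work is that of Feng, Kao, Xu and Samworth [11]. They learn from residuals the convex loss of least asymptotic variance, in fixed dimension, with regular noise and no penalty.

In this paper we give an algorithm that matches the value of (2). With $\eta m$ validation samples, its output satisfies
$$
\mathcal F(\hat x)\le(1+\eta)\max\{\mathcal F(x^\circ),\rho,\xi\}
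$$
simultaneously for all feasible points $x^\circ$ of (2). Here $\xi$ is a chosen tolerance. The remainder $\rho$ is of order $m^{-1/2}$ up to logarithms when the noise has finite variance and the competing loss is minimized at zero. Theorem 3 also bounds $\rho$ without any moment assumption and gives a condition under which it can be dropped. Theorem 4 gives an explicit error bound for every noise law.

The proof separates the penalty from the noise. Any solution of any convex model forces, at all larger error radii, an inequality between a Gaussian width and the value of a second-order cone program built from the noise law. This program can be estimated from validation residuals. Its maximizer is a rank loss that reduces the current error.

Several ingredients are borrowed. Rank losses are due to Jaeckel [14]. The two-sided use of Gordon's inequality [15] follows the convex Gaussian min–max method [7], and localized widths are used as in [16]. The density-quantile function, and the idea of alternating between residuals and loss, appear in [11].

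Section II collects preliminaries. Section III states the algorithm and Section IV analyzes it. Section V treats the elastic net and the three noise types above. Section VI concludes.

## II. Preliminaries

Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $\varphi$ is the standard normal density. For $y\in\mathbb R^N$, let $y^\downarrow$ be its nonincreasing rearrangement and $S_i(y)$ the sum of its $i$ largest entries. Put $\Delta_iy:=y_i-y_{i+1}$ and $\bar\imath:=\min\{i,N-i\}$.

Let $\mathbb W_N$ be the set of nonincreasing vectors of norm at most one. Summation by parts and the Cauchy–Schwarz inequality give
$$
\sum_{i<N}\sqrt{\bar\imath}\,\Delta_iw\le\sqrt{2\log(eN)},\qquad w\in\mathbb W_N.\tag{3}
$$
The *rank loss* $\mathcal Q_w(y):=\langle w,y^\downarrow\rangle$ is the support function of the convex hull of the permutations of $w$.

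Let $\Pi$ be the projection onto the cone of nonincreasing vectors. Then $\max_{w\in\mathbb W_N}\langle w,y\rangle=\|\Pi y\|$, and
$$
\Delta_i\Pi y\le\max\{\Delta_iy,0\}.\tag{4}
$$
Indeed, if $\Delta_i\Pi y>0$, one can slightly lower entry $i$ or raise entry $i+1$ of $\Pi y$ within the cone. Optimality then gives $y_i\ge(\Pi y)_i$ and $y_{i+1}\le(\Pi y)_{i+1}$.

If $f$ is nonincreasing and integrable on $(0,1)$, and $\bar f_i$ is its average on $((i-1)/N,i/N)$, then
$$
\Delta_i\bar f=\int\chi_i\,|df|,\qquad \chi_i(u):=(1-|Nu-i|)_+.\tag{5}
$$

For a probability measure $\nu$ on $\mathbb R$ and $\delta>0$, put $\nu_\delta:=\nu*N(0,\delta^2)$. Define $t_\nu(u,\delta)$ by $\nu_\delta((t_\nu,\infty))=u$. The *profile* of $\nu$ is
$$
J_\nu(u,\delta):=\int\varphi\Big(\frac{t_\nu(u,\delta)-s}{\delta}\Big)\,d\nu(s),\qquad 0<u<1,
$$
extended continuously by zero at $u=0,1$. Thus $J_\nu/\delta$ is the density of $\nu_\delta$ at its upper $u$-quantile.

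For $p\in\mathbb R_+^{N-1}$ and $\vartheta\ge0$, define
$$
\begin{aligned}
\mathcal G(p,\vartheta)&:=\max\{\langle p,\Delta w\rangle:\ w\in\mathbb W_N,\ \vartheta p_i\Delta_iw\le1\ \text{for all }i\}\\
&\ =\max_{w\in\mathbb W_N}\sum_{i<N}\min\{p_i\Delta_iw,1/\vartheta\}.
\end{aligned}\tag{6}
$$
The two expressions agree because shrinking the increments of $w$ and then centering it does not increase its norm. The second shows that $\mathcal G$ is nondecreasing in $p$ and nonincreasing in $\vartheta$.

For a compact convex set $\mathbb K$ and $\delta\ge\min_{\mathbb K}\mathcal F$, the localized Gaussian width is
$$
\omega_{\mathbb K}(\delta):=\mathbb E\max\{a^\top(x-x^t):x\in\mathbb K,\ \mathcal F(x)\le\delta\},\qquad a\sim N(0,\Sigma).
$$
It is nonnegative, nondecreasing, concave and continuous. We write $\omega'_{\mathbb K}$ for its right derivative.

Besides Gaussian concentration for Lipschitz functions, we use two known results.

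**(F1)** [17, Thm. 5.1] Let $\nu$ be the empirical law of $N\ge2$ independent samples from $P$, and let $v\ge\log N$. With probability at least $1-e^{-v}$, every interval $I$ satisfies $|\nu(I)-P(I)|\le C(\sqrt{P(I)v/N}+v/N)$.

**(F2)** [15, Thm. 1.1] Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian families. Suppose $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for all real $c_{ij}$,
$$
\mathbb P(\forall i\,\exists j:X_{ij}\ge c_{ij})\ge\mathbb P(\forall i\,\exists j:Y_{ij}\ge c_{ij}).
$$

## III. Rank-Based Profile Descent for Solving (2)

We impose the penalties through their level sets
$$
\mathbb K(\gamma):=\{x\in\mathbb X:\mathcal R_i(x)\le\gamma_i\ \text{for all }i\},
$$
and write $\mathcal R(x):=(\mathcal R_i(x))_{i\le r}$. Let $\mathbb D$ be a finite list of nonempty level sets. Fix $\eta,\xi,\alpha\in(0,1)$ and put
$$
L:=\log\frac{3mn|\mathbb D|}{\eta\xi\alpha},\qquad \theta:=\frac{\eta}{250L},\qquad \delta_k:=\frac2{(1+\theta)^{k}},
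$$
$$
\beta_0:=C_0L^2,\qquad \beta_1:=C_1L^4/\eta^3,\qquad \kappa:=C_2L^5/\eta^4.
$$
The absolute constants $C_0,C_1,C_2$ are chosen sufficiently large, in this order. Let $T$ be the first $k$ with $\delta_k\le\xi$.

Since the noise may have no moments, candidates are compared by a *tournament* rather than by squared error. On a fresh batch $(A',b')$, let $S(x)$ be the vector of all numbers $i^{-1/2}S_i(\pm(b'-A'x))$. We say that $x$ beats $x'$ if the largest entry of $S(x')-S(x)$ exceeds that of $S(x)-S(x')$, with ties broken arbitrarily. The winner is a candidate with the most wins.

> **Algorithm: Rank-based profile descent for (2) (RPD)**
>
> **Step 0.** Move $\lfloor\eta m/2\rfloor$ of the $\lceil\eta m\rceil$ validation samples to the training set, giving data $(A^+,b^+)$ with $M$ rows. From the rest, form $2T+1$ batches of size $N_0:=\lfloor\eta m/(4T+2)\rfloor$. Choose $x^0\in\mathbb X$ and set $k:=0$.
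>
> **Step 1.** Let $\hat\nu$ be the empirical law of the residuals of $x^k$ on a fresh batch. For every $\tau\in\{\delta_k\sqrt{j\theta}:1\le j\le\lceil1/\theta\rceil\}$, $\vartheta\in\{0,\dots,M\}$ and $\mathbb K\in\mathbb D$, do the following.
>
> - **Step 1.1.** Set $\hat p_i:=(1+\theta)(\delta_k/\tau)MJ_{\hat\nu}(i/M,\tau)+\beta_1\sqrt{\bar\imath}$ for $1\le i<M$.
> - **Step 1.2.** Find a maximizer $w$ of the first program in (6) for $(\hat p,\vartheta)$. Add a constant to its entries so that $\|w\|=1$.
> - **Step 1.3.** Compute a candidate $x\in\mathbb K$ that minimizes $\mathcal Q_w(b^+-A^+x)$ over $\mathbb K$ up to an additive error $\xi$.
>
> **Step 2.** Let $x^{k+1}$ be the winner among these candidates on a fresh batch.
>
> **Step 3.** Set $k:=k+1$. If $k<T$, go to Step 1. Otherwise output the winner $\hat x$ among $x^0,\dots,x^T$ on the last batch.

The algorithm uses neither $\Sigma$ nor the noise law. Apart from sorting, pairwise comparisons and scalar root finding, it solves $O(|\mathbb D|mL^3/\eta^2)$ convex programs. The proximal mapping of $\mathcal Q_w$ is an isotonic regression, so splitting methods such as ADMM apply to Step 1.3.

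## IV. Convergence Analysis

**Assumption 4.1.** The rows of the design are independent $N(0,\Sigma)$ vectors with $\Sigma\preceq I$. The noise variables are independent of the design and i.i.d. with an arbitrary law $P$. The set $\mathbb X\subseteq\mathbb B$ is compact and convex and contains $x^t$. The functions $\mathcal R_i:\mathbb R^n\to\mathbb R$ are convex, and $m\ge\kappa^2$.

**Assumption 4.2.** Let $\zeta:=\xi/\sqrt{mn}$. For every nonempty $\mathbb K(\gamma)$ there is $\mathbb K\in\mathbb D$ with $\mathbb K(\gamma)\subseteq\mathbb K\subseteq\mathbb K(\gamma)+\zeta\mathbb B$.

The bounds on $\Sigma$ and $\mathbb X$ only fix the scale, and $\Sigma$ may be singular. Section V constructs $\mathbb D$ for standard penalties. Both assumptions hold throughout this section. They imply
$$
M/N_0\le CL^2/\eta^2,\qquad 1+\eta/5\le\sqrt{M/m}\le\sqrt2.\tag{7}
$$

"With high probability" means with failure probability at most $e^{-C'L}$ for a large absolute constant $C'$. We use $e^{O(L)}$ such events, so they all hold together with probability at least $1-\alpha$. Let $q$ be the interquartile range of $P$, and put
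$$
p^N_i(\delta):=NJ_P(i/N,\delta),\qquad \mathcal G_N(\delta,\vartheta):=\mathcal G(p^N(\delta),\vartheta).
$$

We first show that profiles are regular, whatever the underlying law.

**Lemma 4.1.** Let $\nu$ be a probability measure and $N\ge2$.

(a) $|J_\nu(u,\delta)-J_\nu(u',\delta)|\le\sqrt{2\log N}\,|u-u'|+1/N$.

(b) If $\delta\le\delta'$, then $J_\nu(u,\delta)\le J_\nu(u,\delta')\le(\delta'/\delta)^{2\log N}\max\{J_\nu(u,\delta),1/N\}$.

(c) Suppose $\nu$ is the empirical law of $\varepsilon\in\mathbb R^N$. Put $\mu(0):=\varepsilon^\downarrow$ and
$$
\mu_i(\delta):=N\int_{(i-1)/N}^{i/N}t_\nu(u,\delta)\,du,\qquad p_i:=NJ_\nu(i/N,\delta),\qquad \tilde p_i:=\frac{\delta}{\Delta_i\mu(\delta)}.
$$
For nonincreasing $w$, the function $\delta\mapsto\langle w,\mu(\delta)\rangle$ is convex and nondecreasing, with derivative $\langle p,\Delta w\rangle$. Moreover, $\tilde p_i$ is nondecreasing in $\delta$, and $|\tilde p_i-p_i|\le\sqrt{2\log N}+1$.

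*Proof.* Write $t=t_\nu(u,\delta)$, $J=J_\nu(u,\delta)$ and $g=(t-s)/\delta$. Let $\mathbb E_*$ denote expectation under $\varphi(g)\,d\nu(s)/J$. Implicit differentiation gives $\partial_ut=-\delta/J$ and $\partial_\delta t=\mathbb E_*g$. Hence
$$
\partial_uJ=\mathbb E_*g,\qquad \delta\,\partial_\delta J=J\operatorname{Var}_*(g).\tag{8}
$$
Since $\mathbb E_*e^{g^2/2}=\varphi(0)/J$, Jensen's inequality gives $\mathbb E_*g^2\le2\log(1/J)$, as in [18]. Integrating (8) where $J\ge1/N$ proves (a) and (b).

For (c), $S_N(\mu(\delta))$ is constant. For $i<N$ and independent standard normal $g_j$,
$$
S_i(\mu(\delta))=\min_t\ \mathbb E\Big[it+\sum_j(\varepsilon_j+\delta g_j-t)_+\Big],\tag{9}
$$
with minimizer $t_\nu(i/N,\delta)$. The derivative of (9) in $\delta$ is $p_i$, which is nonnegative and nondecreasing by (b). Summation by parts gives the first claim.

By (5), $1/\tilde p_i=\int\chi_i/J\,du$. Thus $\tilde p_i$ is a weighted harmonic mean of $NJ$ over $|u-i/N|\le1/N$. The remaining claims follow from (a) and (b). ∎

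**Lemma 4.2.** Let $2\le N\le2m$.

(a) Let $\nu$ be the empirical law of $N$ independent samples from any law $P'$. With high probability, for all $u$ and $\delta$,
$$
|J_\nu(u,\delta)-J_{P'}(u,\delta)|\le CL^{3/2}\big(\sqrt{\bar u/N}+1/N\big),\qquad \bar u:=\min\{u,1-u\}.
$$

(b) Fix $\varepsilon\in\mathbb R^N$ and $\delta\ge0$, and let $g\sim N(0,I_N)$. With high probability, for all $i\le N$,
$$
|S_i(\pm(\varepsilon+\delta g))-S_i(\pm\mu(\delta))|\le C\delta\sqrt{iL}.
$$

*Proof.* (a) A monotone or unimodal function with values in $[0,1]$ is an average of indicators of intervals. By Jensen's inequality, (F1) extends to all such functions.

Apply it to the Gaussian tail functions and the Gaussian kernel centered at $t=t_{P'}(u,\delta)$. With $u':=\nu_\delta((t,\infty))$ and $J:=J_{P'}(u,\delta)$, we obtain
$$
|u'-u|\le C\big(\sqrt{\bar uL/N}+L/N\big),\qquad |J_\nu(u',\delta)-J|\le C\big(\sqrt{JL/N}+L/N\big).
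$$
Lemma 4.1(a) gives $J\le\sqrt{2L}\,\bar u+1/N$ and also bounds $|J_\nu(u',\delta)-J_\nu(u,\delta)|$. The claim follows.

(b) By reflection it suffices to treat the plus sign. Put $y=\varepsilon+\delta g$. Since $S_i(y)$ is $\delta\sqrt i$-Lipschitz in $g$, we need only bound its bias. The bias is zero for $i=N$.

For $i<N$, let $f(t):=it+\sum_j(y_j-t)_+$ and $t_0:=t_\nu(i/N,\delta)$. The minimum of $f$ is $S_i(y)$, attained on $[y^\downarrow_{i+1},y^\downarrow_i]$. By (9), $\mathbb Ef(t_0)=S_i(\mu(\delta))$.

Gaussian tail bounds place $t_0$ within $\delta\sqrt{2\log N}$ of $[\varepsilon^\downarrow_{i+1},\varepsilon^\downarrow_i]$. By convexity of $f$,
$$
0\le f(t_0)-S_i(y)\le\delta\big(\sqrt{2\log N}+\|g\|_\infty\big)\,\big|\#\{j:y_j>t_0\}-i\big|.
$$
The count has mean $i$ and variance at most $i$. By the Cauchy–Schwarz inequality, the bias is at most $C\delta\sqrt{iL}$. ∎

For the training noise with $N\in\{m,M\}$, the three vectors $p$, $\tilde p$ and $p^N(\delta)$ therefore differ by at most $CL^{3/2}\sqrt{\bar\imath}$ in entry $i$. By (3) and (6), any two of them, say $p'$ and $p''$, satisfy
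$$
|\langle p'-p'',\Delta w\rangle|\le\beta_0/2,\qquad|\mathcal G(p',\vartheta)-\mathcal G(p'',\vartheta)|\le\beta_0/2\tag{10}
$$
for all $\delta>0$, $w\in\mathbb W_N$ and $\vartheta\ge0$.

**Lemma 4.3.** For all $\delta>0$ and $\vartheta\ge0$:

(a) $\mathcal G_M(\delta,\vartheta)\ge\sqrt{M/m}\,\mathcal G_m(\delta,\vartheta)-C\sqrt L$;

(b) $\displaystyle\mathcal G_m(\delta,\vartheta)\ge\frac16\min\Big\{\frac{\sqrt m\,\delta}{6(q+4\delta)},\frac m\vartheta\Big\}-1$.

*Proof.* (a) Let $w$ solve the first program in (6) for $p^m$. Let $f$ interpolate the points $((i-\frac12)/m,w_i)$ linearly and be constant on the two end intervals of $[0,1]$. By convexity of the square, $\int f^2\le1/m$.

Let $w^+$ be $\sqrt{m/M}$ times the vector of averages of $f$ on $M$ equal cells. Then $w^+\in\mathbb W_M$. Let $\chi_0,\dots,\chi_M$ be the functions in (5) for these cells, let $i(u)$ be the integer nearest to $mu$, and put
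$$
s_j:=\sqrt{mM}\int_0^1\chi_j(u)\,J_P(i(u)/m,\delta)\,|f'(u)|\,du.
$$
Where $f'\ne0$, the factor multiplying $\chi_j$ in the integrand is $p^m_{i(u)}\Delta_{i(u)}w\le1/\vartheta$. Hence $s_j\le1/\vartheta$ and $\sum_js_j=\sqrt{M/m}\,\mathcal G_m(\delta,\vartheta)$.

By (5) and Lemma 4.1(a),
$$
\sum_{j=0}^M|s_j-p^M_j\Delta_jw^+|\le C\sqrt L\int|f'|\le C\sqrt L,
$$
where the products for $j=0,M$ are read as zero. Now use the second expression in (6).

(b) We have $\int_{1/3}^{2/3}\delta/J_P\,du=t_P(\frac13,\delta)-t_P(\frac23,\delta)\le q+4\delta$. By Markov's inequality, $J_P\ge J_0:=\delta/(6(q+4\delta))$ on a subset of $[\frac13,\frac23]$ of measure at least $1/6$. By Lemma 4.1(a), at least $m/6$ indices satisfy $p^m_i\ge mJ_0-C\sqrt L$. Use the centered vector with all increments equal to $m^{-3/2}$ in the second expression in (6). ∎

The next lemma holds for all rank losses at once. This uniformity covers both losses chosen in hindsight and the repeated use of the training set. We call the numbers $\delta_k\ge\xi$ *grid radii*.

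**Lemma 4.4.** Let $(A,b)$ be the training data with $N\in\{m,M\}$ rows, and let $\mu$ be formed from its noise. With high probability, the following hold for all $\mathbb K\in\mathbb D$.

(a) For all $x\in\mathbb K$ and $w\in\mathbb W_N$, with $t=\mathcal F(x)$,
$$
\mathcal Q_w(b-Ax)\ge\langle w,\mu(t)\rangle-\omega_{\mathbb K}(t)-\beta_0\max\{t,\xi\}.
$$

(b) For all grid radii $\delta\ge\min_{\mathbb K}\mathcal F$ and all $z$ with $\|z\|\le1$,
$$
\min_{x\in\mathbb K,\ \mathcal F(x)\le\delta}\langle z,b-Ax\rangle\le\langle z^\downarrow,\mu(\delta)\rangle-\|z\|\,\omega_{\mathbb K}(\delta)+\beta_0\delta.
$$

*Proof.* Condition on $\varepsilon$. Write $A=G\Sigma^{1/2}$ with $G$ standard Gaussian, and put $h=\Sigma^{1/2}(x-x^t)$. Let $g\in\mathbb R^N$, $g'\in\mathbb R^n$ and $g_0\in\mathbb R$ be standard normal and independent of each other and of $G$.

We claim that, with high probability,
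$$
\begin{aligned}
\sup_{w\in\mathbb W_N}|\langle w,(\varepsilon+tg)^\downarrow-\mu(t)\rangle|&\le CL\max\{t,\xi\},\\
\Big|\max_{x\in\mathbb K,\ \|h\|\le t}\langle g',h\rangle-\omega_{\mathbb K}(t)\Big|&\le CL\max\{t,\xi\}
\end{aligned}\tag{11}
$$
for all $t\le2$ at which these quantities are defined.

For the first line, apply Lemma 4.2(b) on a grid of spacing $\xi/N$. It extends to all $t$ because the sums involved are $CN\sqrt L$-Lipschitz in $t$. Then write the positive and negative parts of $w$ as nonnegative combinations of indicators of initial and final segments, and sum by parts as in (3).

For the second line, the maximum is $t$-Lipschitz in $g'$ and monotone in $t$. Apply Gaussian concentration on a grid along which both $t$ and $\omega_{\mathbb K}(t)$ increase by at most $\xi$ per step. Since $\omega_{\mathbb K}\le2\sqrt n$, this grid needs $e^{O(L)}$ points.

Now consider the processes
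$$
X_{z,h}=-\langle z,Gh\rangle+g_0\|z\|\|h\|,\qquad Y_{z,h}=\|h\|\langle g,z\rangle-\|z\|\langle g',h\rangle.
$$
Their covariances satisfy
$$
\mathbb EX_{z,h}X_{z',h'}-\mathbb EY_{z,h}Y_{z',h'}=(\|z\|\|z'\|-\langle z,z'\rangle)(\|h\|\|h'\|-\langle h,h'\rangle)\ge0,
$$
with equality if $z=z'$ or $h=h'$. So (F2) applies to $(X,Y)$ and to $(-X,-Y)$ whenever the outer index fixes $z$ or fixes $h$. It extends to our compact index sets by finite nets, with an arbitrarily small change in the thresholds. Note that
$$
\langle z,\varepsilon\rangle+Y_{z,h}=\langle z,\varepsilon+\|h\|g\rangle-\|z\|\langle g',h\rangle.\tag{12}
$$

For (a), the outer index is $(\mathbb K,x,w)$ and the inner index is a permutation $z$ of $w$. By (11), the maximum of (12) over $z$ is at least $\langle w,\mu(t)\rangle-\omega_{\mathbb K}(t)-CL\max\{t,\xi\}$.

For (b), the outer index is $(\mathbb K,\delta,z)$ and the inner index is $x$. Choose the feasible $x$ that maximizes $\langle g',h\rangle$. By (11) and the monotonicity in Lemma 4.1(c), expression (12) is then at most $\langle z^\downarrow,\mu(\delta)\rangle-\|z\|\omega_{\mathbb K}(\delta)+CL\delta$.

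By (F2), both statements transfer to $\langle z,\varepsilon\rangle+X_{z,h}$. This differs from $\langle z,b-Ax\rangle$ by at most $|g_0|\|h\|\le C\sqrt L\|h\|$. ∎

**Lemma 4.5.** With high probability, the winner $x^*$ of a tournament in RPD satisfies
$$
\mathcal F(x^*)\le(1+\theta)^2\max\{\mathcal F(x),\delta\}
$$
for every candidate $x$ and every $\delta>0$ with $\mathcal G_m(\delta,0)\ge\kappa/200$.

*Proof.* Let $\nu$ and $\mu$ be formed from the noise of the batch. By (3), some $i$ satisfies $p^m_i(\delta)\ge c\kappa\sqrt{\bar\imath/L}$. By reflection we may assume $i\le m/2$. Put $j:=\lceil iN_0/m\rceil\le i$. Lemmas 4.1(a) and 4.2(a), together with (7), give
$$
\frac{N_0J_\nu(j/N_0,\delta)}{\sqrt j}\ge\frac{c\kappa N_0}{m\sqrt L}-CL^{3/2}\ge cC_2\frac{\sqrt L}{\theta}.\tag{13}
$$

The candidates are independent of the batch. By Lemma 4.2(b), each entry of $S(x)$ is within $C\sqrt L\,\mathcal F(x)$ of the corresponding value $i^{-1/2}S_i(\pm\mu(\mathcal F(x)))$. By Lemma 4.1(c), these values are convex and nondecreasing in $\mathcal F(x)$. One of them has slope at least (13) beyond $\delta$.

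Suppose $\mathcal F(x')\ge(1+\theta)\max\{\mathcal F(x),\delta\}$. Then every entry of $S(x)-S(x')$ is at most $2C\sqrt L\,\mathcal F(x')$. Some entry of $S(x')-S(x)$ is at least $(cC_2/2-2C)\sqrt L\,\mathcal F(x')$. For large $C_2$, therefore, $x$ beats $x'$.

A candidate with the most wins beats every other candidate either directly or through one intermediate candidate. Applying the preceding observation twice proves the lemma. ∎

From now on we work on the intersection of the events above. This includes Lemma 4.2(a) for the residuals in each Step 1, conditionally on the past. It also includes the bound $\|A\|\le\beta_0\sqrt{mn}$. None of these events refers to a competing model. Put
$$
\vartheta_{\mathbb K}(\delta):=\big\lfloor(\omega_{\mathbb K}(\delta)/\delta-2\beta_0)_+\big\rfloor.
$$
The rest of the analysis concerns the inequality
$$
\omega'_{\mathbb K}(\delta)\le\mathcal G_m(\delta,\vartheta_{\mathbb K}(\delta))+10\beta_0/\eta.\tag{14}
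$$
We first show that every convex model obeys it at all radii above its error.

**Proposition 1.** Let $x^\circ\in\mathcal V(\mathcal Q,\lambda)$ be nondegenerate. Let $\mathbb K\in\mathbb D$ approximate $\mathbb K(\mathcal R(x^\circ))$ as in Assumption 4.2. Then (14) holds at every grid radius $\delta\ge(1+\eta/2)\mathcal F(x^\circ)$. If $\mathcal Q$ is minimized at the origin, then also $\vartheta_{\mathbb K}(\delta)\le\|\varepsilon\|/\delta+\sqrt m$.

*Proof.* Write $y^\circ=b-Ax^\circ$, $v=(y^\circ)^\downarrow$, $\delta^\circ=\mathcal F(x^\circ)$ and $\omega=\omega_{\mathbb K}$.

By optimality, there is $z\in\partial\mathcal Q(y^\circ)$ such that $x^\circ$ minimizes $\langle z,b-Ax\rangle+\sum_i\lambda_i\mathcal R_i(x)$ over $\mathbb X$. Nondegeneracy gives $z\ne0$. After rescaling $\mathcal Q$ and $\lambda$, we may assume $\|z\|=1$.

Applying the subgradient inequality at the permutations of $y^\circ$ gives $\langle z,y^\circ\rangle=\langle z^\downarrow,v\rangle$. Moreover, $x^\circ$ minimizes $\langle z,b-Ax\rangle$ over $\mathbb K(\mathcal R(x^\circ))$. It therefore minimizes this function over $\mathbb K$ up to an error $\zeta\|A\|\le\beta_0\delta$. Lemma 4.4(b) yields
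$$
\langle z^\downarrow,\mu(\delta)-v\rangle\ge\omega(\delta)-2\beta_0\delta.\tag{15}
$$

Define
$$
H(t):=\max_{w\in\mathbb W_m}\langle w,\mu(t)-v\rangle=\|\Pi(\mu(t)-v)\|.
$$
By (15), and by Lemma 4.4(a) at $x^\circ$,
$$
H(\delta)\ge\omega(\delta)-2\beta_0\delta,\qquad H(\delta^\circ)\le\omega(\delta^\circ)+\beta_0\delta.
$$

Let $w:=\Pi(\mu(\delta)-v)/H(\delta)$, or $w:=0$ if $H(\delta)=0$. Lemma 4.1(c) and the concavity of $\omega$ give
$$
\begin{aligned}
(\delta-\delta^\circ)\langle p,\Delta w\rangle&\ge\langle w,\mu(\delta)-\mu(\delta^\circ)\rangle\ge H(\delta)-H(\delta^\circ)\\
&\ge(\delta-\delta^\circ)\,\omega'(\delta)-3\beta_0\delta.
\end{aligned}
$$
Since $\delta-\delta^\circ\ge\eta\delta/3$, we obtain $\langle p,\Delta w\rangle\ge\omega'(\delta)-9\beta_0/\eta$.

Because $v$ is nonincreasing, (4) gives $H(\delta)\Delta_iw\le\Delta_i\mu(\delta)$. Also $\delta\vartheta_{\mathbb K}(\delta)\le H(\delta)$. Hence $w$ is feasible in (6) for $(\tilde p,\vartheta_{\mathbb K}(\delta))$, and (14) follows from (10).

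If $\mathcal Q$ is minimized at the origin, then $\langle z^\downarrow,v\rangle=\langle z,y^\circ\rangle\ge0$. Now (15) gives $\delta\vartheta_{\mathbb K}(\delta)\le\|\mu(\delta)\|$. By Jensen's inequality, $\|\mu(\delta)\|\le\|\varepsilon\|+\delta\sqrt m$. ∎

Call a grid radius $\delta$ *attainable* if some $\mathbb K\in\mathbb D$ with $\min_{\mathbb K}\mathcal F<\delta$ satisfies both (14) and
$$
\mathcal G_m(\delta,\vartheta_{\mathbb K}(\delta))\ge\kappa/200.\tag{16}
$$

**Proposition 2.** Let $\bar\delta\ge\xi$. If every grid radius $\delta\ge\bar\delta$ is attainable, then $\mathcal F(\hat x)\le(1+\theta)^6\bar\delta$.

*Proof.* Suppose that $\mathcal F(x^k)\le\delta_k$ and that $\delta:=\delta_{k+4}$ is attainable with the set $\mathbb K$. We show that $\mathcal F(x^{k+1})\le\delta_{k+1}$.

Write $\omega=\omega_{\mathbb K}$ and $\vartheta=\vartheta_{\mathbb K}(\delta)$. Since $\mathcal G_m\le m/\vartheta$, condition (16) implies $\vartheta\le M$. In this proof, $\mu$, $p$ and $\tilde p$ refer to the $M$ training samples.

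*(i) The estimated profile.* The residuals in Step 1 are i.i.d. with law $P':=P*N(0,\mathcal F(x^k)^2)$. For some $\tau$ in Step 1, the number $\sigma^2:=\mathcal F(x^k)^2+\tau^2$ lies in $[\delta_k^2,(1+\theta)\delta_k^2]$. For this $\tau$,
$$
J_{P'}(u,\tau)=(\tau/\sigma)J_P(u,\sigma),\qquad 1\le(1+\theta)\delta_k/\sigma\le1+\theta.
$$
By Lemma 4.2(a) and (7), the sampling error in $\hat p_i$ is at most
$$
C\theta^{-1/2}L^{3/2}(M/N_0)\sqrt{\bar\imath}\le\tfrac12\beta_1\sqrt{\bar\imath}.
$$
We have $1\le\sigma/\delta\le(1+\theta)^5$ and $(1+\theta)^{1+10\log M}\le1+\eta/20$. Lemma 4.1(b) therefore gives
$$
\max\{p_i^M(\delta),\tilde p_i\}\le\hat p_i\le(1+\eta/20)\,p_i^M(\delta)+3\beta_1\sqrt{\bar\imath}.\tag{17}
$$

*(ii) The selected loss.* Let $w$ be the vector from Step 1.2 for $(\tau,\vartheta)$. By (17), $\langle\hat p,\Delta w\rangle\ge\mathcal G_M(\delta,\vartheta)$. Combining (17), (3), (10), Lemma 4.3(a) and (7), we get
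$$
\langle p,\Delta w\rangle\ge\frac{\mathcal G_M(\delta,\vartheta)}{1+\eta/20}-C\beta_1\sqrt L\ge\Big(1+\frac\eta7\Big)\mathcal G_m(\delta,\vartheta)-C\beta_1\sqrt L.
$$
By (14), (16) and the choice of $\kappa$,
$$
\langle p,\Delta w\rangle\ge\omega'(\delta)+8\beta_0/\theta.\tag{18}
$$
Put $B:=\delta\vartheta$, so that $B\ge\omega(\delta)-3\beta_0\delta$. The constraint in (6) and the bound $\tilde p\le\hat p$ show that $\mu(\delta)-Bw$ is nonincreasing.

*(iii) The lower-level solution.* Let $z$ lie in the convex hull of the permutations of $w$. The rearrangement inequality gives $\langle z^\downarrow,\mu(\delta)-Bw\rangle\le\langle w,\mu(\delta)\rangle-B$. Hence
$$
\begin{aligned}
\langle z^\downarrow,\mu(\delta)\rangle-\|z\|\omega(\delta)&\le\langle w,\mu(\delta)\rangle-(1-\|z\|)B-\|z\|\omega(\delta)\\
&\le V+3\beta_0\delta,
\end{aligned}
$$
where $V:=\langle w,\mu(\delta)\rangle-\omega(\delta)$. By the minimax theorem and Lemma 4.4(b), some $x'\in\mathbb K$ with $\mathcal F(x')\le\delta$ satisfies
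$$
\mathcal Q_w(b^+-A^+x')\le V+4\beta_0\delta.
$$

On the other hand, let $x\in\mathbb K$ have $\mathcal F(x)=(1+\theta)\delta$. Lemma 4.4(a), Lemma 4.1(c), the concavity of $\omega$ and (18) give
$$
\mathcal Q_w(b^+-A^+x)\ge V+\theta\delta\big(\langle p,\Delta w\rangle-\omega'(\delta)\big)-2\beta_0\delta\ge V+6\beta_0\delta.
$$
On the segment from $x'$ to the candidate of Step 1.3, the objective is at most $V+4\beta_0\delta+\xi$. The segment therefore contains no such $x$. So the candidate has error below $(1+\theta)\delta=\delta_{k+3}$, and Lemma 4.5 gives $\mathcal F(x^{k+1})\le\delta_{k+1}$.

*(iv) Induction.* Since $\mathcal F\le2=\delta_0$ on $\mathbb X$, we may assume $\bar\delta\le2$. The induction reaches the first $k$ with $\delta_{k+4}<\bar\delta$, and this $k$ is at most $T$. Thus $\mathcal F(x^k)\le(1+\theta)^4\bar\delta$. Apply Lemma 4.5 to the last tournament, using the smallest grid radius that is at least $\bar\delta$. ∎

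We can now prove the main result.

**Theorem 3.** Under Assumptions 4.1 and 4.2, the following holds with probability at least $1-\alpha$, simultaneously for all permutation-invariant convex $\mathcal Q$, all $\lambda\in\mathbb R_+^r$ and all nondegenerate $x^\circ\in\mathcal V(\mathcal Q,\lambda)$. Put
$$
\rho:=\kappa\Big(\frac q{\sqrt m}+\frac Wm\Big),\qquad W:=\mathbb E_a\max_{x\in\mathbb K(\mathcal R(x^\circ))}a^\top x.
$$
If $\mathcal Q$ is minimized at the origin, one may take $W:=\|\varepsilon\|$ instead.

(a) The output of RPD satisfies
$$
\mathcal F(\hat x)\le(1+\eta)\max\{\mathcal F(x^\circ),\rho,\xi\}.
$$

(b) Suppose there is a subspace $\mathbb U$ with $\dim(\Sigma^{1/2}\mathbb U)\ge\kappa^2$ and the following property: whenever $x\in\mathbb X$, $\mathcal F(x)\le\rho$, $v\in\mathbb U$ and $\|\Sigma^{1/2}v\|\le\rho$, we have $x+v\in\mathbb X$ and $\mathcal R(x+v)=\mathcal R(x)$. Then
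$$
\mathcal F(\hat x)\le(1+\eta)\max\{\mathcal F(x^\circ),\xi\}.
$$

*Proof.* Take $\mathbb K$ as in Proposition 1, and let $\delta\ge(1+\eta/2)\mathcal F(x^\circ)$ be a grid radius. Then (14) holds, and it remains to check (16).

(a) For either choice of $W$, we have $\vartheta_{\mathbb K}(\delta)\le W/\delta+\sqrt m$. This follows from $\omega_{\mathbb K}\le W+\zeta\sqrt n$ in the first case and from Proposition 1 in the second.

If $\delta\ge\rho$, then $m\ge\kappa^2$ gives $\vartheta_{\mathbb K}(\delta)\le2m/\kappa$ and $\sqrt m\,\delta/(q+4\delta)\ge\kappa/5$. By Lemma 4.3(b), the left side of (16) is at least $\kappa/180-1\ge\kappa/200$.

Apply Proposition 2 with $\bar\delta=\max\{(1+\eta/2)\mathcal F(x^\circ),\rho,\xi\}$, and use $(1+\theta)^6(1+\eta/2)\le1+\eta$.

(b) Let $\delta<\rho$ and $0<t\le\rho$. To the maximizer defining $\omega_{\mathbb K}(\delta)$, add the vector $v\in\mathbb U$ that maximizes $a^\top v$ subject to $\|\Sigma^{1/2}v\|\le t$. The sum lies in $\mathbb K$, so
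$$
\omega_{\mathbb K}(\delta+t)\ge\omega_{\mathbb K}(\delta)+t\kappa/2.
$$
Thus $\omega'_{\mathbb K}(\delta)\ge\kappa/2$, and (14) implies (16). We may therefore omit $\rho$ from $\bar\delta$. ∎

A remainder of order $m^{-1/2}$ cannot be avoided in general. For $n=1$ with Gaussian noise, a shrinkage parameter chosen in hindsight recovers $x^t$ exactly with constant probability, whereas no estimator has error $o(m^{-1/2})$ uniformly in $x^t$.

Proposition 2 also gives an explicit bound. Let $i^*$ be the antitonic information of [11]. In our notation,
$$
\delta\sqrt{i^*(P_\delta)}=\sup\Big\{\int_0^1f\,\partial_uJ_P(u,\delta)\,du:\ f\text{ nonincreasing},\ \int_0^1f^2\le1\Big\}.\tag{19}
$$
It equals the Fisher information of $P_\delta$ when $P_\delta$ is log-concave [11, Thm. 2].

**Theorem 4.** Let $d\ge\kappa^2$ satisfy $\omega_{\mathbb K(\mathcal R(x^t))}(\delta)\le\delta\sqrt d$ for all $\delta>0$. If
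$$
m\,\delta_*^2\,i^*(P_{\delta_*})\ge d,
$$
then $\mathcal F(\hat x)\le(1+\eta)\max\{\delta_*,\xi\}$ on the event of Theorem 3.

*Proof.* We first discretize (19) at $\delta_*$. Clipping $f$ at $\pm\sqrt m$ changes it on a set of measure at most $1/m$. By (8), $\partial_uJ_P$ is a conditional expectation of a standard normal variable. Its square therefore integrates to at most $CL/m$ on that set, and clipping changes (19) by at most $C\sqrt{L/m}$.

For the clipped function, the integral in (19) equals $\int J_P\,|df|$. Let $w$ be $m^{-1/2}$ times the vector of its averages on $m$ equal cells. Then $w\in\mathbb W_m$. By (5) and Lemma 4.1(a), $\langle p^m,\Delta w\rangle\ge\sqrt m\int J_P\,|df|-C\sqrt L$. Together with Lemma 4.1(b), this gives
$$
\mathcal G_m(\delta,0)\ge\sqrt d-C\sqrt L\qquad\text{for all }\delta\ge\delta_*.
$$

Fix a grid radius $\delta\ge\delta_*$, and let $\mu$ refer to the $m$ training samples. By (10),
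$$
\Gamma:=\|\Pi\mu'(\delta)\|=\mathcal G(p,0)\ge\sqrt d-\beta_0.
$$
Since $\Delta_i\mu(\delta)/\delta=1/\tilde p_i$ is nonincreasing in $\delta$, we have $\Delta_i\mu'(\delta)\le1/\tilde p_i$. By (4), the vector $\Pi\mu'(\delta)/\Gamma$ is feasible in (6) for $(\tilde p,\Gamma)$. Using (10) again, $\mathcal G_m(\delta,\Gamma)\ge\sqrt d-2\beta_0$.

Let $\mathbb K\in\mathbb D$ approximate $\mathbb K(\mathcal R(x^t))$. Then $\omega_{\mathbb K}(0)=0$ and $\omega_{\mathbb K}(\delta)\le\delta\sqrt d+2\zeta\sqrt n$. Hence
$$
\omega'_{\mathbb K}(\delta)\le\omega_{\mathbb K}(\delta)/\delta\le\sqrt d+2,\qquad \vartheta_{\mathbb K}(\delta)\le\Gamma.
$$
So (14) and (16) hold, and Proposition 2 applies. ∎

## V. Consequences for Elastic-Net Models

### A. Polynomial size of the search

Suppose that $0\in\mathbb X$, that $\mathcal R_i(0)=0$, and that $\|x\|^2/R\le\mathcal R_i(x)\le R$ on $\mathbb X$ for some $R\ge2$. The elastic net satisfies this with $R=2\sqrt n$. Group, sorted-$\ell_1$ and nuclear norms satisfy it with suitable $R$.

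Given $\gamma\ge0$, cap each $\gamma_i$ at $R$ and round it up to a number $\zeta^2R^{-1}(1+\zeta)^j$ with integer $j\ge0$. There are two cases.

- If some $\gamma_i\le\zeta^2/R$, the rounded level set lies in $\zeta\mathbb B$.
- Otherwise, convexity shows that it lies in $(1+\zeta)\mathbb K(\gamma)$.

Hence Assumption 4.2 holds with
$$
|\mathbb D|\le\big(C\zeta^{-1}\log(R/\zeta)\big)^r.
$$
For fixed $r$, RPD thus solves polynomially many convex programs. When $\lambda\ne0$, the only possible degenerate solution is $x=0$.

For the elastic net, $W\le\|x^\circ\|_1\sqrt{2\log(2n)}$. The remainder in Theorem 3(a) is then small even for Cauchy noise.

For the Lasso with $\Sigma\succeq\sigma_0^2I$, Theorem 3(b) applies under two conditions. The ball of radius $2\rho/\sigma_0$ about $x^t$ must lie in $\mathbb X$, and at least $\kappa^2+1$ entries of $x^t$ must exceed $2\rho/\sigma_0$ in absolute value. Take $\mathbb U$ to be the vectors supported on these entries and orthogonal to their signs.

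### B. Laplace, Gaussian and uniform noise

Let $\Sigma=I$, let $x^t$ be $s$-sparse, and use the elastic-net penalties. The width bound for the descent cone of the $\ell_1$ norm [19, Prop. 3.10] allows $d=2s\log(en/s)$ in Theorem 4.

Suppose $\log^{11}(mn)\le d=o(m)$. Take $\xi=\alpha=m^{-2}$ and $\eta=\log^{-1/9}(mn)$. The three noise laws of [1] are log-concave, so $i^*(P_\delta)$ is the Fisher information of $P_\delta$. For a fixed scale $\sigma$, Theorem 4 gives the following bounds, each up to a factor $1+o(1)$.

| Noise law | $i^*(P_\delta)$ as $\delta\to0$ | Bound on $\lVert\hat x-x^t\rVert_2$ |
|---|---|---|
| Laplace with scale $\sigma$ | $\sigma^{-2}$ | $\sigma\sqrt{d/m}$ |
| $N(0,\sigma^2)$ | $\sigma^{-2}$ | $\sigma\sqrt{d/m}$ |
| Uniform on $[-\sigma,\sigma]$ | $c_0/(\sigma\delta)$ | $\sigma d/(c_0m)$ |

Here $c_0=\int\varphi^2/\Phi$, with $\Phi$ the standard normal distribution function. Each endpoint of the uniform law contributes $c_0/(2\sigma\delta)$. The Gaussian bound matches the asymptotic minimax constant of [20] when $s/n\to0$. One algorithm gives all three bounds, without knowing $s$, $\sigma$ or the noise type.

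## VI. Conclusion

For Gaussian designs, the loss in a convex sparse model need not be chosen in advance. With an $\eta$-fraction of additional samples, RPD comes within a factor $1+\eta$ of the best loss, penalty weights and lower-level solution chosen in hindsight, up to the remainder in Theorem 3.

The result has limits. The benchmark is fitted on $m$ samples, while RPD uses about $(1+\eta)m$. The search is polynomial in $1/\xi$ but exponential in the number of penalties. The powers of $L$ and $1/\eta$ have not been optimized, and no numerical experiments are reported. Gaussianity of the design is used essentially, and the extension to other designs remains open.
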